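# The Bit Complexity of Online Federated Learning: $\sqrt{KDT}$ Bits for Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online federated learning (OFL), a server maintains a $D$-dimensional model while $K$ clients each receive an arbitrary stream of $T$ convex losses. The vanilla method FedOGD attains the minimax regret by uploading $KDT$ numbers. Subsampling and quantization reduce this cost, but their guarantees still require a number of bits linear in $T$. We determine how many bits are needed. Once $T\ge K\,\mathrm{poly}(D)$, the answer is $\tilde\Theta(\sqrt{KDT})$, summed over all clients and all time steps. Our method (named OFedPool) handles arbitrary Lipschitz convex losses, and its regret is within a factor $1+o(1)$ of the minimax regret under unlimited communication. The lower bound holds for every interactive randomized protocol. More generally, for every budget of $B\ge K\,\mathrm{poly}(D,\log T)$ bits, the minimax regret per client is $\tilde\Theta(\sqrt T+T\sqrt{KD}/B)$.

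**Index Terms:** Online learning, federated learning, communication complexity, regret analysis, log-concave sampling.

## 1 Introduction

Federated learning trains a common model on data that remain at the clients [2]. When the data arrive as streams, the model must predict while it is being trained, and its quality is measured by regret. This setting is known as online federated learning (OFL) [3], [4]. Its main bottleneck is the uplink from the clients to the server.

Kwon, Park and Hong [1] asked how far the uplink can be reduced while keeping the regret of FedOGD. They analyzed OFedIQ, which combines client subsampling, periodic transmission and quantization, and they tuned it for a given budget. We study the same question over all protocols.

### 1.1 Related Works

To be of order $\sqrt T$ per client, the regret bound of OFedIQ [1, Table 1] requires order $KDT$ bits. Sampling one client per step and quantizing its gradient without bias [6] needs $\tilde O(DT)$ bits. Per-gradient encodings are also studied in [7].

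Recently, Yang, Li and Zhang [5] proved that the optimal regret with a compressor of ratio $\omega$ is $\Theta(\sqrt{T/\omega})$. Their lower bound imposes a compressor that erases messages at random, so it does not apply to protocols that choose what to send and when. Other works treat client-specific models [8], stochastic data [9] and finitely many experts [10], [11]. The cost in [11] is quadratic in the inverse of the average regret.

The closest techniques come from *lazy* online learning, in which a single learner rarely changes its model [12]–[14]. Agarwal, Kale, Singh and Thakurta [15] attain regret $O(\sqrt T)$ with $\tilde O(\sqrt{DT})$ switches by sampling from a regularized Gibbs distribution. They do not consider communication. Implementing each switch by polling the clients would cost $\tilde O(K\,\mathrm{poly}(D)\sqrt T)$ bits.

We borrow the following ideas:

- the Gibbs distribution of [15] and the randomly shifted grid of [12];
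- the $\sqrt K$ saving from independent rounding errors in distributed counting [16];
- resampling when weights degenerate, as in sequential Monte Carlo [17];
- restarting after negative regret, as in bandit convex optimization [18].

Our lower bound adapts the test for a $\sqrt K$ imbalance among $K$ signs [16] and the random blocks used for switching lower bounds [13], [19].

### 1.2 Contributions

- We construct OFedPool, which attains $1+o(1)$ times the minimax regret with $\tilde O(\sqrt{KDT}+K\,\mathrm{poly}(D))$ bits (Theorem 1). It needs neither smoothness nor similarity between clients, and it works in any norm.
- We show that $\tilde O(D)$ synchronizations suffice over the whole horizon. Between them, the server learns on a pool of polylogarithmically many models, at a rate slightly *above* the Gibbs rate. This excess earns negative regret whenever the pool becomes stale, which pays for slowing down.
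- We prove a matching lower bound (Theorem 2). It holds even if messages have unlimited length and the downlink is free.
- We obtain the minimax regret for every budget above the start-up cost, and for every budget when $D$ is fixed (Corollary 1).

The polynomial in the start-up cost $K\,\mathrm{poly}(D)$ is not optimized. We do not settle short horizons in high dimension, where this term dominates.

### 1.3 Outline and Notations

Section 2 defines the problem, Section 3 describes the methods, and Section 4 states and proves the results. Section 5 concludes.

**Notations:** We write $[T]=\{1,\dots,T\}$, and $\mathbf 1$ is the all-ones vector. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$. For $z\in\mathbb R^n$ and $a>0$, let
$$\pi(z)_i=\frac{e^{-z_i}}{\sum_{l} e^{-z_l}},\qquad \Delta(z)=\sum_i\Big|\pi(z)_i-\frac1n\Big|,\qquad M_a(z)=-\frac1a\ln\Big(\frac1n\sum_i e^{-az_i}\Big).$$
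Both $\pi$ and $\Delta$ are unchanged when a multiple of $\mathbf 1$ is added to $z$.

## 2 Online Federated Learning (OFL)

### 2.1 Sequential Data Acquisition

Let $\mathcal W\subset\mathbb R^D$ be a known convex body. At time step $t\in[T]$, the server announces a model $w_t\in\mathcal W$. Each client $k\in[K]$ then receives a data sample, which defines its loss $f_{k,t}:\mathcal W\to\mathbb R$. The stream $(f_{k,t})$ is arbitrary but *oblivious*, meaning that it does not depend on the random choices of the protocol. Clients keep their own data and can evaluate their past losses at any model.

After receiving its loss, each client may send a message or stay silent. The server may then poll clients interactively, and every answer has at least one bit. All parties share random coins.

**Communication costs:** The cost of a protocol is the expected total number of uplink bits, maximized over streams. As in [1], the downlink is not charged.

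### 2.2 Online Optimization

With $f_t=\frac1K\sum_k f_{k,t}$, define
$$\mathrm{regret}_T=\mathbb E\sum_{t=1}^T f_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^T f_t(w).$$
This is the regret per client. Multiplying by $K$ gives the normalization of [1].

**Assumption 1.** Every $f_{k,t}$ is convex and $G$-Lipschitz on $\mathcal W$ with respect to a norm $\|\cdot\|$.

**Assumption 2.** There is a known continuous function $\Psi:\mathcal W\to[0,R^2/2]$ that is 1-strongly convex with respect to $\|\cdot\|$.

Assumption 2 implies that $\mathcal W$ has diameter at most $2R$. The main example is the *Euclidean setting*, in which $\mathcal W$ is the Euclidean ball of radius $R$ and $\Psi=\frac12\|\cdot\|_2^2$. The $\beta$-smooth losses of [1] fit this setting with $G=\max_{k,t}\|\nabla f_{k,t}(w_\star)\|_2+2\beta R$, where $w_\star\in\mathcal W$ is the best model in hindsight.

In the Euclidean setting, every protocol has worst-case regret $\Omega(GR\sqrt T)$. For $D\ge3$, the minimax regret under unlimited communication is exactly $GR\sqrt T$ [20]. Randomization does not lower this value. To see this, give all clients the loss $\langle g_t,w\rangle$, where $\|g_t\|_2=G$ and $g_t$ is orthogonal to both $\mathbb E w_t$ and $\sum_{s<t}g_s$.

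Outside the statements of results, we rescale so that $G=R=1$. We also subtract constants so that all losses vanish at a fixed point of $\mathcal W$. Then $|f_{k,t}|\le2$.

## 3 Methods

Both methods take an accuracy $\delta$, which is at most a sufficiently small absolute constant.

### 3.1 Vanilla Method

Every client rounds a subgradient at $w_t$ to a $(\delta/T)$-net of the dual unit ball and sends it, using $O(D\log(T/\delta))$ bits. The server feeds the average to follow-the-regularized-leader with regularizer $\sqrt T\,\Psi$. The standard analysis [21] gives regret at most $\sqrt T+2\delta$. We use this method only for short horizons.

### 3.2 Communication-Efficient Method: OFedPool

Given a target regret $\rho\in[\sqrt T,2T]$, set
$$\zeta=(\delta/T)^{20},\quad \iota=\ln\frac1\zeta,\quad \theta=\frac{\delta}{256\iota},\quad \kappa=\frac{\delta\theta^2}{4},\quad \gamma=\frac{\delta\kappa}{10},\quad a=1+\delta,$$
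$$n=\Big\lceil\frac{\iota}{\gamma^2}\Big\rceil,\quad N=\Big\lceil\frac{D\iota}{\delta\kappa}\Big\rceil,\quad L=\Big\lceil\frac TN\Big\rceil,\quad h=\frac{\gamma}{\sqrt{K\iota}},\quad \eta=\frac1\rho,\quad \lambda_j=\frac{N\kappa}{2^{j+2}\rho}.$$
For fixed $\delta$, we have $n=\tilde O(1)$ and $N=\tilde O(D)$. Since $n=O(\iota^5/\delta^8)$ and $\delta$ is small,
$$\zeta\le\gamma\le\theta,\qquad 9nT^2\zeta\le\delta/T,\qquad 2n^2\zeta\le\delta. \tag{1}$$
If $T<\iota N$, OFedPool runs the vanilla method. From now on, assume $T\ge\iota N$.

Time is divided into *stages* $j=0,1,\dots$, and each stage is divided into *periods*. Consider a period that starts at step $\tau$, in a stage $j$ that started at step $\tau_0$. Write $\lambda=\lambda_j$. The *window* of the period is $\{\tau,\dots,\min(\tau+L-1,T)\}$.

**Pool sampling:** The server draws independent models $v_1,\dots,v_n$, each within total variation $\zeta$ of the density
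$$p\propto e^{-V}\text{ on }\mathcal W,\qquad V=\lambda\Big(\sum_{s=\tau_0}^{\tau-1}f_s+\frac\Psi\eta\Big). \tag{2}$$
Lemma 3 shows how to do this by polling. Let $F_t=\sum_{s=\tau}^t f_s$. The *scores* $z_t\in\mathbb R^n$ are $z_{t,i}=\lambda F_t(v_i)$, so $z_{\tau-1}=0$.

**Score tracking:** A *tracker* uses fresh shared offsets $U_{k,i}$, independent and uniform on $[0,1)$. Client $k$ maintains the integers
$$c_{k,i,t}=\Big\lfloor U_{k,i}+\frac{\lambda}{Kh}\sum_{s=\tau}^t\big(f_{k,s}(v_i)-f_{k,s}(v_1)\big)\Big\rfloor,\qquad i\in[n],$$
which start at zero. It reports every unit change with $O(\log n)$ bits and is otherwise silent. The output of the tracker is the vector with entries
$$h\sum_k\Big(c_{k,i,t}-U_{k,i}+\frac12\Big).$$
We run two independent trackers. The *monitor* outputs $\hat z_t$ and the *predictor* outputs $\tilde z_t$.

**Algorithm 1: OFedPool**

For each stage $j=0,1,\dots,\lceil\log_2T\rceil$, run $2N$ periods as follows, stopping after step $T$.

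1. Draw a pool from (2) and start both trackers.
2. For each step $t$ of the window:
   - The server announces $w_t=\sum_i\pi(a\tilde z_{t-1})_i\,v_i$.
   - The clients receive their losses and report the changes of their integers.
   - If $\Delta(\hat z_t)\ge2\theta$, the server raises an *alarm* and ends the period.

If the stages run out before step $T$, the server plays a fixed model and communication stops.

The cost can be anticipated as follows. Under $p$, one step changes a score difference by about $\sqrt{\lambda\eta}=\tilde O(\sqrt D/\rho)$. The grid width is $h=\tilde\Theta(1/\sqrt K)$. Hence the whole network makes $\tilde O(\sqrt{KD}/\rho)$ reports per step.

## 4 Regret Analysis

### 4.1 Main Results

**Theorem 1.** *There is an absolute constant $c\ge 1$ with the following property. Let Assumptions 1 and 2 hold, and let $T\ge2$, $\varepsilon\in(0,1/2]$ and $\rho\ge GR\sqrt T$. Then there is a protocol with*
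$$\mathrm{regret}_T\le(1+\varepsilon)\rho$$
*on every stream, whose cost is at most*
$$\Big(\frac{c\log T}{\varepsilon}\Big)^{c}\Big(\sqrt{KD}\,\frac{GRT}{\rho}+KD^{c}\Big)\ \text{bits}.$$

The proof is given in Section 4.3.1.

**Theorem 2.** *There is an absolute constant $c_0\in(0,1]$ with the following property. In the Euclidean setting, let $GR\sqrt T\le\rho\le GRT/5000$ and $\Lambda=GRT/\rho$. Suppose a protocol has $\mathrm{regret}_T\le\rho$ on every stream. Then on some stream, its expected number of uplink messages is at least*
$$c_0\min\{\sqrt{KD}\,\Lambda,\ \Lambda^2\}.$$

The proof is given in Section 4.3.2. It allows the protocol to play anywhere in $\mathbb R^D$. The hard losses are $(G\sqrt D/R)$-smooth on $\mathbb R^D$, and their sum has a global minimizer in $\mathcal W$. They therefore also satisfy the assumptions of [1], with $\beta=G\sqrt D/R$.

**Table 1.** Total uplink bits for regret $O(GR\sqrt T)$ in the Euclidean setting, when $T\ge K\,\mathrm{poly}(D)$.

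| Method | Bits |
|---|---|
| FedOGD, OFedIQ [1], compressed FTRL [5] | $\tilde O(KDT)$ |
| One sampled client per step, quantized as in [6] | $\tilde O(DT)$ |
| Lazy learning [15], polling at every switch | $\tilde O(K\,\mathrm{poly}(D)\sqrt T)$ |
| **OFedPool** | $\tilde O(\sqrt{KDT})$ |
| **Every protocol** | $\Omega(\sqrt{KDT})$ |

### 4.2 Optimization of the Communication Budget

Let $\mathrm{regret}^\star(B)$ be the minimax regret over protocols of cost at most $B$.

**Corollary 1.** *In the Euclidean setting, the following hold for an absolute constant $c'$.*

*(i) Let $T\ge c'KD^{c'}$. The least cost of a protocol with regret at most $(1+1/\log T)\,GR\sqrt T$ is $\tilde\Theta(\sqrt{KDT})$.*

*(ii) If $B\ge c'K(D\log T)^{c'}$ and $T\ge 3$, then*
$$\mathrm{regret}^\star(B)=GR\cdot\tilde\Theta\Big(\sqrt T+\frac{T\sqrt{KD}}{B}\Big).$$

*(iii) If $D$ is fixed, then for all $K$, all $T\ge 3$ and all $B\ge1$,*
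$$\mathrm{regret}^\star(B)=GR\cdot\tilde\Theta\Big(\sqrt T+T\min\Big\{\frac1{\sqrt B},\frac{\sqrt K}{B}\Big\}\Big).$$

*Proof.* Part (i) follows from the two theorems, and the upper bound in (ii) follows from Theorem 1.

For the lower bounds in (ii) and (iii), take
$$\Lambda=\max\Big\{5000,\ \frac{2B}{c_0\sqrt{KD}},\ \sqrt{2B/c_0}\Big\}.$$
If $\Lambda\le\sqrt T$, Theorem 2 shows that regret $T/\Lambda$ costs at least $2B$ bits. Otherwise the bound $\Omega(\sqrt T)$ already dominates $T/\Lambda$.

The upper bound in (iii) follows from (ii) unless $B=\tilde O(K)$. In that case, at each step and with probability $q=\min\{1,B/T\}$, poll a random client about a random coordinate. The client returns a random sign whose mean is that coordinate of its subgradient. Scaling by $D/q$ gives an unbiased gradient estimate with second moment $D^2/q$. Projected gradient descent then has regret at most $D\sqrt{T/q}$. ∎

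Thus, in fixed dimension, the rate $T/\sqrt B$ of subsampling and quantization is optimal until the budget reaches about one message per client over the entire horizon. Beyond that point, the regret due to limited communication decays as $1/B$.

### 4.3 Proof of Main Theorems

Besides the inequalities of Hoeffding, Pinsker and Khintchine, we use four published results.

- **Fact 1** [22]. If $p\propto e^{-V}$ on $\mathcal W$, where $V$ is $\mu$-strongly convex, and $f$ is 1-Lipschitz in the same norm, then $\mathbb E_pe^{s(f-\mathbb E_pf)}\le e^{s^2/(2\mu)}$ for all real $s$. In particular, $\mathrm{Var}_pf\le1/\mu$.
- **Fact 2** [23]. Marginals of log-concave functions are log-concave. Hence, if $p$ is log-concave and $F$ is convex, then $u\mapsto p(F\le u)$ is log-concave.
- **Fact 3** [24]. The empirical distribution function of $n$ i.i.d. real variables is uniformly within $\gamma$ of the true one, except with probability at most $2e^{-2n\gamma^2}$.
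- **Fact 4** ([25]; see also [26]). Let $P\subset\mathbb R^{D+1}$ be a convex body that contains a known unit ball and lies in the concentric ball of a known radius $r\ge2$. One can sample within total variation $\zeta\le1/2$ of the density proportional to $e^{-x_{D+1}}$ on $P$, using $(D\log(r/\zeta))^{O(1)}$ membership queries.

We begin with three supporting lemmas.

**Lemma 1.** *The functions $M_a$ and $\Delta$ are 1-Lipschitz for $\|\cdot\|_\infty$. Moreover, for $a=1+\delta$,*
$$\nabla M_a(z)=\pi(az),\qquad y^{\mathsf T}\nabla^2M_a(z)\,y=-a\,\mathrm{Var}_{\pi(az)}(y),\qquad M_a(z)\le M_1(z)-\frac\delta4\Delta(z)^2 .$$

*Proof.* The derivative formulas follow by direct calculation, and the first gives the Lipschitz bound for $M_a$. The derivative of $\pi$ in direction $y$ has $\ell_1$-norm
$$\sum_i\pi_i|y_i-\langle\pi,y\rangle|\le\sqrt{\mathrm{Var}_\pi(y)}\le\|y\|_\infty,$$
which gives the bound for $\Delta$.

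Finally, $M_a(z)$ is the minimum of $\langle q,z\rangle+\mathrm{KL}(q\,\|\,\mathbf 1/n)/a$ over probability vectors $q$, attained at $q=\pi(az)$. Substituting $q=\pi(z)$ yields
$$M_a(z)\le M_1(z)-(1-1/a)\,\mathrm{KL}(\pi(z)\,\|\,\mathbf 1/n).$$
Now apply Pinsker's inequality and $1-1/a\ge\delta/2$. ∎

**Lemma 2.** *Fix the pool. At time $t\ge\tau-1$, a tracker outputs $z_t-z_{t,1}\mathbf 1+\xi_t$, where the law $\nu$ of $\xi_t$ does not depend on $t$, the pool or the stream. This law satisfies*
$$\mathbb P(\|\xi\|_\infty>\gamma)\le2n\zeta,\qquad \mathbb E\|\xi\|_\infty\le\gamma .$$
*The expected number of unit changes at step $t$ is $\frac{\lambda}{Kh}\sum_{k,i}|f_{k,t}(v_i)-f_{k,t}(v_1)|$.*

*Proof.* For any real $u$, the variable $\lfloor u+U\rfloor-U+\frac12-u$ is uniform on $(-\frac12,\frac12]$. So the entries of $\xi_t$ are independent, and each is a sum of $K$ independent uniform variables on $(-h/2,h/2]$.

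Each entry is therefore sub-Gaussian with variance proxy $Kh^2/4=\gamma^2/(4\iota)$. This gives the tail bound. It also gives $\mathbb E\|\xi\|_\infty\le\gamma\sqrt{\ln(2n)/(2\iota)}\le\gamma$, by (1). The last claim follows from $\mathbb E|\lfloor u+U\rfloor-\lfloor u'+U\rfloor|=|u-u'|$. ∎

**Lemma 3.** *One draw within total variation $\zeta$ of (2) costs $K(D\iota)^{O(1)}$ bits.*

*Proof.* Since $\lambda\le N/4\le T/4$, we have $|V|\le T^2$. By John's theorem, after an affine change of variables, $\mathcal W$ lies between concentric Euclidean balls of radii $1$ and $D$.

Draw $U$ uniformly from $[0,1]$ and put $u_{\max}=T^2+2\iota+3$. Following the lifting in [26], let
$$P_U=\{(v,u):v\in\mathcal W,\ V(v)+U\le u\le u_{\max}\}.$$
This body contains a known unit ball centered at height $u_{\max}-1$, and it lies in the concentric ball of radius $D+2u_{\max}$. Under the density proportional to $e^{-u}$, the marginal of $v$ is proportional to $e^{-V(v)}(1-e^{V(v)+U-u_{\max}})$. The last factor lies in $[1-\zeta^2,1]$, so this marginal is within $\zeta/3$ of $p$.

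Run the sampler of Fact 4 with accuracy $\zeta/3$. It makes at most $Q=(D\iota)^{O(1)}$ queries. For fixed coins, it is a binary decision tree containing fewer than $2^Q$ query points $(v,u)$, and this tree does not depend on $U$.

Let $\epsilon=2^{-Q}\zeta/6$. With probability at least $1-\zeta/3$, the shift $U$ is farther than $\epsilon$ from $u-V(v)$ at every such point with $v\in\mathcal W$. In that event, each query is answered correctly from an $\epsilon$-approximation of $V(v)$. To provide one, each client reports its cumulative loss at $v$ with $O(Q+\iota)$ bits. An output outside $\mathcal W$ is replaced by a fixed point of $\mathcal W$. ∎

#### 4.3.1 Proof of Theorem 1

Take $\delta$ to be a small constant multiple of $\varepsilon$. If $\rho\ge2T$, any fixed model suffices. If $T<\iota N$, the vanilla method has regret at most $(1+2\delta)\rho$ and cost $O(KD\iota^2N)$, as required. It remains to analyze Algorithm 1.

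Let $\omega$ consist of all sampler coins and all monitor offsets. Since the stream is oblivious, $\omega$ determines the pools, periods and stages. We write $\mathbb E'$ for the expectation over the predictor offsets with $\omega$ fixed.

**(a) Good periods.** Fix a period. Let $H_t$ be the distribution function of $\lambda F_t(v)$ for $v\sim p$. Define $y_t\in\mathbb R^n$ by $y_{t,i}=\lambda(f_t(v_i)-\mathbb E_pf_t)$. Call the period *good* if the following hold for every $t$ in its window:

- **(G1)** The monitor's error satisfies $\|\xi_t\|_\infty\le\gamma$.
- **(G2)** The empirical distribution function of the entries of $z_t$ is uniformly within $\gamma$ of $H_t$, and $H_t(z_{t,i})\ge\zeta$ for all $i$.
- **(G3)** $\|y_t\|_\infty\le\theta$ and $\frac1n\sum_iy_{t,i}^2\le a\lambda\eta$.

Condition on the past. At a price of $n\zeta$ in probability, we may treat the pool as i.i.d. from $p$. Fix $t$.

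Condition (G1) fails with probability at most $2n\zeta$, by Lemma 2. Condition (G2) fails with probability at most $2\zeta+n\zeta$, by Fact 3 and the bound $\mathbb P(H_t(z_{t,i})<\zeta)\le\zeta$.

For (G3), note that $V$ is $(\lambda/\eta)$-strongly convex. Fact 1 gives $\mathbb Ey_{t,i}^2\le\lambda\eta$ and $\mathbb P(y_{t,i}^2>2\iota\lambda\eta)\le2\zeta$. Moreover,
$$2\iota\lambda\eta\le\frac{\iota N\kappa}{2T}\le\theta^2.$$
Apply Hoeffding's inequality to the variables $\min\{y_{t,i}^2,2\iota\lambda\eta\}$. Their average exceeds $a\lambda\eta$ with probability at most $e^{-n\delta^2/(2\iota^2)}\le\zeta$. So (G3) fails with probability at most $2n\zeta+\zeta$.

A period is therefore bad with conditional probability at most $9nT\zeta$. There are at most $T$ periods. By (1), all of them are good with probability at least $1-\delta/T$.

**(b) A balanced pool represents the whole domain.** A small pool could miss a rare region of very low loss. Convexity excludes this.

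**Lemma 4.** *In a good period, suppose that $\Delta(z_t)\le4\theta$, and let $m=M_1(z_t)$. Then*
$$\min_iz_{t,i}\ge m-\delta\qquad\text{and}\qquad m\le-\ln\mathbb E_pe^{-\lambda F_t}+3\gamma .$$

*Proof.* We have $n\pi(z_t)_i=e^{m-z_{t,i}}$, and hence $\frac1n\sum_i|e^{m-z_{t,i}}-1|\le4\theta$.

Put $b=64\theta=\delta/(4\iota)$. An index with $|z_{t,i}-m|\ge b$ has $|e^{m-z_{t,i}}-1|\ge b/2$, so at most $n/8$ indices are of this kind. By (G2),
$$H_t(m-b)\le\tfrac14,\qquad H_t(m+b)\ge\tfrac34.$$
Since $\ln H_t$ is concave by Fact 2, it follows that $H_t(m-b-u)\le\frac14e^{-u/(2b)}$ for all $u\ge0$. Using $b\le\delta/2$ and $\delta/(4b)=\iota$, we obtain
$$H_t(m-\delta-u)\le\frac\zeta4\,e^{-2u}\qquad(u\ge0). \tag{3}$$
The first claim follows from (3) at $u=0$ and the condition $H_t(z_{t,i})\ge\zeta$.

For the second claim, let $Z$ have distribution function $H_t$. The function $g(u)=\min\{e^{m-u},e^\delta\}$ is monotone with values in $[0,2]$. Thus (G2) gives
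$$\mathbb Eg(Z)\le\frac1n\sum_ig(z_{t,i})+2\gamma\le1+2\gamma .$$
By (3),
$$\mathbb E\big(e^{m-Z}-e^\delta\big)_+\le\int_0^\infty e^{\delta+u}H_t(m-\delta-u)\,du\le\zeta\le\gamma .$$
Hence $\mathbb Ee^{m-Z}\le1+3\gamma$. Taking logarithms completes the proof. ∎

**(c) Loss in one period.**

**Lemma 5.** *A good period $I=\{\tau,\dots,\tau'\}$ satisfies*
$$\sum_{t\in I}\mathbb E'f_t(w_t)\le-\frac1\lambda\ln\mathbb E_pe^{-\lambda F_{\tau'}}+(1+6\delta)\frac{\eta|I|}2+\frac{5\gamma-\kappa\,\mathbb 1\{\text{alarm}\}}{\lambda}.$$

*Proof.* No alarm occurs before $\tau'$. So (G1) and Lemma 1 give $\Delta(z_t)\le3\theta$ for $\tau-1\le t<\tau'$. The increment $z_t-z_{t-1}$ equals $y_t$ plus a multiple of $\mathbf 1$. By (G3), it follows that $\Delta(z_t)\le4\theta$ for all $t\in I$. If the period ends in an alarm, then also $\Delta(z_{\tau'})\ge\theta$.

Define the potential $\Phi(z)=\mathbb E_{\xi\sim\nu}M_a(z+\xi)$. By Lemmas 1 and 2, $\mathbb E'\pi(a\tilde z_{t-1})=\nabla\Phi(z_{t-1})$. Convexity of $f_t$ and Taylor's formula give
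$$\begin{aligned}\lambda\,\mathbb E'f_t(w_t)&\le\langle\nabla\Phi(z_{t-1}),z_t-z_{t-1}\rangle\\&=\Phi(z_t)-\Phi(z_{t-1})+a\int_0^1(1-u)\,\mathbb E_\xi\mathrm{Var}_{q}(y_t)\,du,\end{aligned}\tag{4}$$
where $q=\pi(a(z_{t-1}+uy_t+\xi))$.

We next bound the weights $q_i$. Let $m=M_1(z_{t-1})$. Jensen's inequality gives $\frac1n\sum_ie^{a(m-z_{t-1,i})}\ge1$. Lemma 4 then yields $n\pi(az_{t-1})_i\le e^{a\delta}$ for all $i$. For $t=\tau$ this bound is trivial.

If $\|\xi\|_\infty\le\gamma$, then $\|uy_t+\xi\|_\infty\le2\theta$, and so $nq_i\le e^{a(\delta+4\theta)}\le1+2\delta$. In all cases $nq_i\le n$. By Lemma 2, (1) and (G3),
$$\mathbb E_\xi\mathrm{Var}_q(y_t)\le(1+2\delta+2n^2\zeta)\,\frac1n\sum_iy_{t,i}^2\le(1+3\delta)\,a\lambda\eta .$$
The last term of (4) is therefore at most $(1+6\delta)\lambda\eta/2$.

Now sum (4) over $I$. By Lemmas 1, 2 and 4,
$$\begin{aligned}\Phi(z_{\tau'})-\Phi(0)&\le M_a(z_{\tau'})+2\gamma\\&\le M_1(z_{\tau'})-\kappa\,\mathbb 1\{\text{alarm}\}+2\gamma\\&\le-\ln\mathbb E_pe^{-\lambda F_{\tau'}}-\kappa\,\mathbb 1\{\text{alarm}\}+5\gamma .\end{aligned}$$
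Dividing by $\lambda$ completes the proof. ∎

**(d) Regret over all stages.** Fix $\omega$ such that every period is good. For stage $j$, let $S$ be the sum of its losses $f_t$, and let $A_j$ be its number of alarms. Put $\rho_j=2^j\rho$, so that $N\kappa/\lambda_j=4\rho_j$.

By (2), the logarithmic terms of Lemma 5 telescope over the stage to
$$-\frac1{\lambda_j}\ln\frac{\int_{\mathcal W}e^{-\lambda_j(S+\Psi/\eta)}}{\int_{\mathcal W}e^{-\lambda_j\Psi/\eta}}\ \le\ \min_{\mathcal W}S+2\delta+\frac\rho2+\frac{D\ln(T/\delta)}{\lambda_j}.$$
For this inequality, bound the denominator by the volume of $\mathcal W$. Restrict the numerator to $(1-\delta/T)w^*+(\delta/T)\mathcal W$, where $w^*$ minimizes $S$. On that set, $S\le S(w^*)+2\delta$ and $\Psi/\eta\le\rho/2$.

Our parameters satisfy
$$\frac{D\iota}{\lambda_j}\le4\delta\rho_j,\qquad \frac{2N\cdot5\gamma}{\lambda_j}=4\delta\rho_j,\qquad \eta T\le\rho.$$
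Therefore the regret of the stage obeys
$$r_j:=\sum_{t\in\text{stage }j}\mathbb E'f_t(w_t)-\min_{\mathcal W}S\ \le\ (1+5\delta)\rho+8\delta\rho_j-4\rho_j\frac{A_j}{N}. \tag{5}$$

Suppose that stage $j$ ends before step $T$. It then has $2N$ periods, and each period without an alarm has length $L\ge T/N$. Fewer than $N$ such periods fit before step $T$, so $A_j\ge N$. Thus (5) gives
$$r_j\le-2\rho_j=-\rho_{j+1}. \tag{6}$$
Since $r_j\ge-2T$ always holds, (6) is impossible for $j=\lceil\log_2T\rceil$. Hence the stages do not run out.

The total regret is at most $\sum_jr_j$. If there is only one stage, (5) bounds it by $(1+13\delta)\rho$. Otherwise, let $j^*$ be the last stage. All earlier stages have negative regret, and by (6), stage $j^*-1$ cancels the term $8\delta\rho_{j^*}$ in (5). So the same bound holds.

The remaining values of $\omega$ contribute at most $2T\cdot\delta/T$ in expectation. Hence
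$$\mathrm{regret}_T\le(1+15\delta)\rho\le(1+\varepsilon)\rho .$$

**(e) Communication costs.** There are $O(N\log T)$ periods, each with $n$ draws. By Lemma 3, sampling costs $K(D\iota/\delta)^{O(1)}$ bits in total.

For the trackers, charge each period for its entire window, as if no alarm occurred. Given the past, this window does not depend on the new pool or offsets. Fact 1 applied to $f_{k,t}$, together with the sampling error, gives
$$\lambda\,\mathbb E|f_{k,t}(v_i)-f_{k,t}(v_1)|\le\sqrt{2\lambda\eta}+4\lambda\zeta\le2\sqrt{\lambda\eta}.$$
The last step uses $\lambda/\eta\le T$. By Lemma 2, each tracker makes at most $2n\sqrt{\lambda\eta}/h$ expected unit changes per step.

The windows of a stage have total length at most $2NL\le4T$. Also,
$$\sum_j\sqrt{\lambda_j\eta}\le\frac{2\sqrt{N\kappa}}{\rho},\qquad N\kappa\le \frac{2D\iota}{\delta}.$$
The expected number of unit changes in both trackers is therefore at most
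$$\frac{32\,nT\sqrt{N\kappa}}{h\rho}\le\Big(\frac{\iota}{\delta}\Big)^{O(1)}\sqrt{KD}\,\frac T\rho .$$
Each change costs $O(\log n)$ bits. This completes the proof of Theorem 1. ∎

#### 4.3.2 Proof of Theorem 2

We construct a random stream on which small regret forces many messages. The theorem then follows by averaging. Put
$$Y=\Lambda/5000\in[1,\sqrt T],\qquad d=\min\{D,\lfloor Y^2\rfloor\},\qquad r=\frac1{2\sqrt d}.$$
Let $\chi$ be the even function with $\chi(0)=0$ and $\chi'(u)=\min\{1,(u-r)_+/r\}$ for $u\ge0$.

The stream has $d$ consecutive *phases*, followed by zero losses. In phase $i$,
$$f_{k,t}(w)=\tfrac12\big(s_{k,t}\,w_i+\chi(w_i)\big),\qquad s_{k,t}\in\{-1,0,1\}.$$
These losses are convex, 1-Lipschitz and $\sqrt d$-smooth. Clipping $w_i$ to $[-2r,2r]$ never increases them, so their sum has a global minimizer in the unit ball.

Let $\bar s_t=\frac1K\sum_ks_{k,t}$, and let $S_i$ be the sum of $\bar s_t$ over phase $i$. For $t$ in phase $i$, let $u_t$ be the $i$-th coordinate of $w_t$, clipped to $[-2r,2r]$. Comparing with the model whose first $d$ coordinates are $-r\,\mathrm{sign}(S_i)$ and whose other coordinates vanish, we get
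$$2\,\mathbb E[\mathrm{regret}_T]\ge\sum_{i=1}^d\mathbb E\Big[r|S_i|+\sum_{t\in\text{phase }i}\bar s_tu_t\Big]. \tag{7}$$
Each phase consists of *blocks* of length $\ell$, on which the values $s_{k,t}$ do not vary with $t$. We write $\bar u$ for the average of $u_t$ over a block.

**(a) $K\ge256$.** Set
$$K'=2\lfloor K/2\rfloor,\qquad m=\min\{\lfloor K'/4\rfloor,\lfloor Y^2/d\rfloor\},$$
$$g=\Big\lfloor\frac{K'}{32\sqrt m}\Big\rfloor,\qquad b=\Big\lfloor\frac{Y}{\sqrt{dm}}\Big\rfloor,\qquad \ell=\Big\lfloor\frac T{db}\Big\rfloor .$$
All of these integers are positive. The first $K'$ clients receive signs, and a remaining client receives $0$.

In a *null* block, the signs are a uniformly random arrangement with $K'/2$ plus signs. In a *signal* block of type $\sigma\in\{\pm1\}$, they are a uniformly random arrangement with $K'/2+\sigma g$ plus signs. A signal block has $\bar s_t=\sigma\mu$, where $\mu=2g/K\ge1/(64\sqrt m)$.

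Each phase has $b$ blocks, and the phases are independent. With probability $1/2$, all blocks of a phase are null. Otherwise, one uniformly chosen block is a signal block of uniformly random type. Given the types, the arrangements are independent.

*Reduction to a decision tree.* Fix a block, all coins of the protocol and all earlier inputs. Go through the opportunities to transmit within the block, one client at a time. Given the transcript so far, the action of a client depends only on its own sign.

Say that a client is *exposed* at the first opportunity where its two possible signs lead to different actions. The protocol is then a decision tree that reads one sign per exposure, and the signs read determine $\bar u$. By exchangeability, these signs are distributed as draws without replacement.

In a null block, each of the first $m$ draws is a plus with conditional probability in $[1/3,2/3]$. At an exposure, at least one of the two signs causes a message. So each of the first $m$ exposures causes a message with probability at least $1/3$.

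Let $q_{ij}$ be the probability of more than $m$ exposures in block $j$ of phase $i$, given that blocks $1,\dots,j$ of that phase are null. This condition has probability at least $1/2$. Hence the expected number $C$ of messages satisfies
$$C\ge\frac m6\sum_{i,j}q_{ij}. \tag{8}$$

*Few exposures cannot detect the signal.* In each of the first $m$ draws, the conditional probability of a plus differs between a signal block and a null block by at most $4g/(3K')$. We use the chain rule and the bound
$$\mathrm{KL}(\mathrm{Ber}(x')\,\|\,\mathrm{Ber}(x))\le\frac{(x'-x)^2}{x(1-x)}.$$
They show that the laws of the first $m$ draws have divergence at most $8mg^2/K'^2$. By Pinsker's inequality, their total variation distance is at most $2g\sqrt m/K'\le1/16$.

The history before block $j$ has the same law whether we condition on a signal in block $j$ or on blocks $1,\dots,j$ being null. Couple the first $m$ draws in the two cases. Under either signal type, the law of $\bar u$ is then within total variation $1/16+q_{ij}$ of its null law. Since $|\bar u|\le2r$,
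$$\mathbb E[\sigma\bar u\mid\text{signal in block }j\text{ of phase }i]\ge-4r\Big(\frac1{16}+q_{ij}\Big).$$

Let $\bar q$ be the average of the $q_{ij}$. Null blocks contribute nothing to (7), so
$$2\,\mathbb E[\mathrm{regret}_T]\ge\frac{d\ell\mu r}{2}\Big(\frac34-4\bar q\Big).$$
Suppose that $\bar q\le1/8$. Since $d\ell\ge T/(2b)$, we would have
$$\mathbb E[\mathrm{regret}_T]\ge\frac{T}{4096\,b\sqrt{dm}}\ge\frac{T}{4096\,Y}>\rho,$$
a contradiction. Thus $\bar q>1/8$, and (8) yields
$$C\ge \frac{dbm}{48}\ge \frac{Y\sqrt{dm}}{96}.$$
Finally, $dm\ge\min\{KD/8,\,Y^2/2\}$, which proves the claim in this case.

**(b) $K<256$.** Let $b=\lfloor Y/\sqrt d\rfloor$. Each phase now has $b^2$ blocks of length $\ell=\lfloor T/(db^2)\rfloor\ge1$. In each block, all clients receive the same fresh uniform sign $\sigma$. Khintchine's inequality gives $\mathbb E|S_i|\ge\ell b/2$.

Fix a block, the coins and the earlier inputs. If neither sign causes a message in the block, then $\mathbb E[\sigma\bar u]=0$. Otherwise the block has at least $1/2$ messages in expectation, and $\mathbb E[\sigma\bar u]\ge-2r$. Therefore (7) gives
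$$2\,\mathbb E[\mathrm{regret}_T]\ge\ell r\Big(\frac{db}2-4C\Big).$$
If $C\le db/16$, the regret is at least $T/(32Y)>\rho$. Hence $C\ge Y\sqrt d/32$. Since $d\ge\min\{D,Y^2/2\}$ and $K<256$, this completes the proof of Theorem 2. ∎

## 5 Conclusion

For long horizons, optimal regret in OFL costs the square root of what FedOGD sends: $\tilde\Theta(\sqrt{KDT})$ bits are necessary and sufficient, and even the leading constant of the regret is preserved. The same bounds give the minimax regret for every budget above $K\,\mathrm{poly}(D,\log T)$.

Three questions remain open. The first is the correct start-up cost, which governs short horizons in high dimension. The second is whether clients that discard their data can achieve the same rate. The third is whether, for smooth losses, the Lipschitz constant can be replaced by the heterogeneity measure $\sigma_{\rm diff}$ of [1].
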